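# Naive Cartels: A Sharp Two-Fifths Threshold for Epsilon-Greedy Bandits with Slow Geometric Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms that ignore their competitors can still learn high prices. For two epsilon-greedy bandits with geometrically decaying exploration, Douglas, Provost and Sundararajan give a heuristic rule: collusion emerges in the Prisoner's Dilemma when the competitive payoff $\gamma$ is below a quarter of the collusive payoff $\beta$. They conjecture that more numerous and more heterogeneous agents make collusion harder. We determine how far this boundary can move. We study $n$ such bandits, each earning its average noiseless payoff against its rivals. We fix $n$ and the ratios of the decay rates, and let the decay become slow. The following statements hold with probability tending to one. Two identical firms collude if $\gamma/\beta<1/4$. If $\gamma/\beta>1/4$, any two firms compete, and so does any number of identical firms. Number and heterogeneity together break this barrier: whenever $1/4<\gamma/\beta<2/5$, there is a nonempty open set of decay rates for which three out of six firms price high forever. The constant $2/5$ is best possible. Above it, all firms compete, whatever their number and decay rates.

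## 1 Introduction

Sellers increasingly delegate prices to algorithms that learn from their own profits alone. Douglas, Provost and Sundararajan (2026), henceforth DPS, show that textbook bandit algorithms of this kind can settle on high prices. They call this *naive collusion* and trace it to *synchronicity*. A firm that tends to try the high price when its rival does overestimates the value of that price.

A natural remedy is a larger and more varied market. DPS conjecture that this lowers synchronicity and collusion potential, while noting that details of the game may matter (their Section 7.3). Their analysis of epsilon-greedy learning with geometric decay supplies a benchmark for testing the conjecture. Simulations and an approximation (their Proposition 5) suggest that two identical firms collude when the payoff ratio $r=\gamma/\beta$ is below $1/4$.

We ask how large $r$ can be if the number of firms and their decay rates are arbitrary. Each firm earns its average noiseless Prisoner's Dilemma payoff against its rivals. We fix the market and let all decay rates become slow in fixed proportions. The table gives outcomes whose probability tends to one.

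| Payoff ratio | Market | Long-run outcome |
|---|---|---|
| $r<1/4$ | two identical firms | both price high |
| $r>1/4$ | any two firms, or any number of identical firms | all price low |
| $1/4<r<3/8$ | three firms, an open set of rates | two price high |
| $1/4<r<2/5$ | six firms, an open set of rates | three price high |
| $r>2/5$ | any number of firms, any rates | all price low |

Neither number nor heterogeneity pushes the boundary past $1/4$ alone. Together they push it to exactly $2/5$. The resulting cartels are partial, and the outsiders free-ride on them. The conjecture therefore fails once a permanent high-price coalition counts as collusion. We do not refute the narrower reading under which every firm must join.

The reason is that heterogeneity redistributes synchronicity without reducing its average. Firms that stop exploring early test the high price while their rivals still use it often, and they retain a favorable estimate of it. A cartel needs enough of these firms to be profitable. It also needs enough slow explorers to make them optimistic. The two requirements meet at $2/5$.

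Section 2 reviews related work and Section 3 sets up the model. Section 4 proves the quarter rule. Section 5 constructs cartels beyond it, and Section 6 gives the matching impossibility result. Section 7 discusses scope and implications. Proofs are in the Appendix.

## 2 Related Work

The closest work is DPS. Their approximation keeps both firms greedy for the low price and asks whether the high price would eventually look better. It does not follow play after a firm switches. That step matters, because a firm that switches alone earns nothing and soon switches back. We analyze the switching process and extend the model to many firms.

The idea that simultaneous experiments bias estimates toward high prices is not ours. Hansen, Misra and Pai (2021) develop it for upper-confidence-bound algorithms. Lambin (2024) attributes seeming collusion among Q-learners to simultaneous experiments and learning inertia, using a phase of full exploration followed by none. Baek, Farias and Wu (2026) use a fluid limit to obtain supracompetitive prices for many firms that fit misspecified demand curves after an exploration phase. In our model, exploration and exploitation overlap, and firms stop exploring at different speeds.

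Other theory concerns Q-learning duopolies with constant step sizes. Banchio and Mantegazza (2022) identify cooperation along the boundary where estimates tie. Xu and Zhao (2026) show that only competition is stochastically stable for memoryless learners in Bertrand-style games. Liu, Xu and Zhao (2026) give conditions under which learners with memory and exponentially decaying exploration reach either outcome with positive probability. To our knowledge, no earlier work proves the quarter rule or finds a sharp payoff threshold over market sizes and decay rates.

Partial cartels with free-riding outsiders are classical in oligopoly theory (d'Aspremont et al., 1983). Our proofs borrow two devices from queueing: reasoning about all fluid limits at once (Dai, 1995) and the recursion of Lindley (1952).

## 3 Setting

### 3.1 The Prisoner's Dilemma

There are $n\ge2$ firms. In each round $t=0,1,\dots$, each firm chooses a high price $H$ or a low price $L$. If a share $q$ of its rivals choose $H$, a firm earns
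$$\beta q\ \text{ from }H,\qquad \gamma+(1-\gamma)q\ \text{ from }L,\qquad\text{where } 0<\gamma<\beta<1 .$$
This is the DPS payoff averaged over rivals, and it is exactly their game when $n=2$. Write
$$r=\frac\gamma\beta,\qquad f_k=\frac{k-1}{n-1}\quad(1\le k\le n),\qquad f_0=0 .$$
If exactly $k$ firms price high, each of them earns $\beta f_k$. This beats the competitive payoff precisely when $f_k>r$.

### 3.2 Bandit Learning

Firm $i$ records the sample means $V_{i,H}$ and $V_{i,L}$ of its own rewards, using $0$ for an untried action. Its *greedy* action is the one with the larger mean. Ties may be broken by any rule that does not anticipate the exploration draws.

In round $t$, the firm chooses uniformly at random with probability $\eta_i^t$, independently of everything else. Otherwise it plays greedily. We set
$$\eta_i=e^{-\lambda_i/N},\qquad p_i(s)=\tfrac12e^{-\lambda_is},\qquad \lambda_i>0 .$$
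Thus firm $i$ *deviates* from its greedy action with probability $p_i(t/N)$. Firms are *identical* if their rates $\lambda_i$ agree. *With high probability* means with probability tending to one as $N\to\infty$, with $n,\beta,\gamma,\lambda$ fixed.

### 3.3 Learning Process

We measure time and action counts in units of $N$. A *limit path* is a subsequential limit of rescaled histories, after a set of histories of vanishing probability has been discarded. Appendix A.2 gives the construction. We do not assume that limit paths are unique.

### 3.4 Defining "Cartel"

**Definition 1.** A set $S$ with $f_{|S|}>r$ is a *cartel in place from round $T$* if $V_{i,H}>V_{i,L}$ for all $i\in S$ in every round $t\ge T$. The firms *compete* if, from some round on, $V_{i,H}<V_{i,L}$ for all $i$.

For $n=2$, a cartel is what DPS call learning to collude in the limit. There are almost surely finitely many deviations, so cartel members eventually price high in every round.

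### 3.5 Synchronicity

Let $x_i$ be the average share of rivals playing $H$ in the rounds where $i$ played $H$. Let $y_i$ be the same average in the rounds where $i$ played $L$. Then
$$V_{i,H}=\beta x_i,\qquad V_{i,L}=\gamma+(1-\gamma)y_i .$$
For $n=2$, the synchronicities of DPS are $x_i$ and $1-y_i$. Define
$$P_i(s)=\int_0^sp_i,\qquad b_i=\frac1{n-1}\sum_{j\ne i}p_j,\qquad 
\theta_i=\frac{\int_0^\infty p_ib_i}{P_i(\infty)}=\frac1{n-1}\sum_{j\ne i}\frac{\lambda_i}{2(\lambda_i+\lambda_j)} .$$
The number $\theta_i$ is the synchronicity that exploration alone would give firm $i$. Its average over firms is always $1/4$.

## 4 Two Firms, or Identical Firms

We begin with markets that have only one of the two features in the conjecture.

**Proposition 1.** *Let $r>1/4$. If $n=2$, or if all firms are identical, then the firms compete with high probability.*

The proof is in Appendix A.3. The converse for an identical duopoly completes the quarter rule.

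**Proposition 2.** *If $r<1/4$, two identical firms form a cartel with high probability.*

As exploration fades, the estimate of $L$ sinks toward $\gamma$ and meets the stale estimate of $H$. Both firms then spend many rounds within $O(1/N)$ of indifference. In any such round, a bounded run of joint high prices can lock them in permanently. The proof is in Appendix A.5.

## 5 Many Heterogeneous Firms

Give $k$ firms the rate $1$ and the others a rate $\mu<1$. The fast firms have synchronicity
$$\theta(\mu)=\frac{f_k}4+\frac{1-f_k}{2(1+\mu)},\tag{1}$$
which ranges over $(1/4,\ 1/2-f_k/4)$. A cartel of these firms needs both $\theta(\mu)>r$ and $f_k>r$. This suggests the threshold
$$\tau_n=\max_{2\le k\le n}\min\Big\{f_k,\ \frac12-\frac{f_k}4\Big\}.$$
We have $\tau_2=1/4$, $\tau_3=3/8$ and $\tau_6=2/5$. In general, $\frac25-\frac1{5(n-1)}\le\tau_n\le\frac25$, so $\tau_n>1/4$ for every $n\ge3$.

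**Proposition 3.** *Suppose $1/4<r<\tau_n$ and $(n-1)r$ is not an integer. Let $k$ be the least integer with $f_k>r$. There is a nonempty open set of rate vectors $\lambda$ for which, with high probability, firms $1,\dots,k$ form a cartel and all other firms eventually play $L$ forever.*

The integer condition excludes nothing when $n=3$ or $n=6$. Because the set of rates is open, no two firms need share a rate. The proof is in Appendix A.6.

**Example.** Let $\beta=0.8$ and $\gamma=0.24$. By Proposition 1, any two firms compete with high probability. With three firms and $\lambda=(3,3,1)$, firms 1 and 2 form a cartel with high probability. Long-run profits are $(0.4,0.4,1)$, against $0.24$ each under competition. Appendix B verifies this.

The open set in Proposition 3 lies near the rates that solve $\theta(\mu)=r$. A weaker conclusion holds for all smaller $\mu$. It also covers identical firms with $r<1/4$, subject to the same integer condition.

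**Proposition 4.** *Suppose $m$ firms share the largest rate and have synchronicity $\theta$. Suppose $r<\min\{\theta,f_m\}$ and $(n-1)r$ is not an integer. Let $k$ be the least integer with $f_k>r$. On every limit path, some firm's average profit has lower limit at least $\beta f_k>\gamma$.*

The proof is in Appendix A.5.

## 6 The Two-Fifths Barrier

No market size and no choice of rates improves on the six-firm construction.

**Proposition 5.** *If $r>2/5$, then for every $n\ge2$ and every $\lambda\in(0,\infty)^n$, the firms compete with high probability.*

Within any set of $k$ firms, the average of $\theta_i$ is at most $1/2-f_k/4$. This explains the constant but does not prove the result. Firms that switch to $H$ raise the estimates of rivals who are still exploring, which could start a cascade. We rule this out by induction over the order in which firms first reach indifference. Whenever some firm weakly prefers $H$ on a limit path, every firm's rivals have used $H$ in less than $3/10$ of their past choices. That is too little to recruit a profitable coalition. The proof is in Appendix A.7.

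## 7 Discussion

### 7.1 Scope

Our results are asymptotic. We fix $n$ before letting $N$ grow, and the required $N$ may be very large. The constants are specific to geometric decay and averaged pairwise payoffs. We leave the boundary ratios $r=1/4$ and $r=2/5$ open.

### 7.2 Policy implications

**An extra competitor can create a cartel.** In the example, two firms that would compete on their own price high when a slowly learning third firm is present.

**Diversity of tuning is not a general safeguard.** For $1/4<r<2/5$, six identical firms compete, while six differently tuned firms may not.

### 7.3 Future work

For $n\ge3$ with $\tau_n<2/5$, the exact threshold lies in $[\tau_n,2/5]$, and we do not determine it. It is also open when Proposition 4 can be strengthened to a permanent cartel. The only obstacle is the exact tie in Lemma 4(ii) below.

## Appendix A: Supplemental Proofs

### A.1 Lock-in

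Put $c=\frac12\min_iP_i(1)<\frac14$ and $\underline\lambda=\min_i\lambda_i$. For $\delta\in(0,1]$, call a round a *$\delta$-opportunity* if every firm has already played each action at least $cN$ times and some nonempty set $S$ satisfies
$$V_{i,L}\le\beta f_{|S|}-\delta,\qquad V_{i,H}\ge V_{i,L}-\frac1{cN}\qquad(i\in S).$$
Since $V_{i,L}\ge\gamma$, such a set has $f_{|S|}>r$.

**Lemma 1.** *For each $\delta$ there is an integer $s_0(\delta)\ge1$ with the following property. For each integer $s_1>s_0$, with high probability either a cartel is in place from round $(s_1+1)N$, or $[s_0N,s_1N)$ contains at most $\sqrt N$ $\delta$-opportunities.*

*Proof.* Choose $s_0$ so that, for all $s\ge s_0$ and all $N\ge1$, we have $ne^{-\underline\lambda s}\le c\delta/(16s)$ and the expected number of deviations from round $sN$ on is at most $c\delta N/16$. Let $K=\lceil4s_1/(c\delta)\rceil$.

At an opportunity $t=sN$ in the window, with set $S$, start a *trial*. Let $d(u)$ count all deviations in rounds $t+K,\dots,t+u-1$. The trial succeeds if all of $S$ play $H$ in rounds $t,\dots,t+K-1$ and
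$$d(u)<\frac{c\delta}4\min\{u/s,\ N\}\qquad\text{for all }u\ge K.\tag{2}$$

*Success gives a cartel.* Let $v_i$ be the value of $V_{i,L}$ at round $t$. Fix $u\ge K$ and suppose all of $S$ were greedy for $H$ in rounds $t+K,\dots,t+u-1$.

For $i\in S$, consider the sum of (reward $-\,v_i$) over all of $i$'s plays of $H$. At round $t$ it is at least $-s/c\ge-\delta u/4$. It gains at least $\delta$ whenever all of $S$ play $H$, and it loses at most $1$ in any other round. At round $t+u$ it is therefore at least $3\delta u/4-2d(u)\ge\delta u/2$. Hence, at that round,
$$V_{i,H}\ge v_i+\frac{\delta u}{2(t+u)}\ge v_i+\frac\delta4\min\{u/t,1\}>v_i+\frac{d(u)}{cN}\ge V_{i,L}.$$
By induction, $S$ is a cartel in place from round $t+K$.

*Success has probability bounded below.* For $N\ge K$, the initial run has conditional probability at least $\rho=(\min_ip_i(s_1+1))^{nK}$. Condition (2) depends only on later, independent draws.

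The numbers of deviations per round are dominated by i.i.d. binomial variables with mean $ne^{-\underline\lambda s}$. By the maximal inequality for sample means, the bound $d(u)<c\delta u/(4s)$ fails for some $u$ with probability at most $1/4$. By Markov's inequality, the bound $d(u)<c\delta N/4$ fails with probability at most $1/4$. A trial thus succeeds with probability at least $\rho/2$.

*Failures are quick.* The probability that a trial first fails after more than $N^{1/4}$ rounds tends to zero, uniformly in its starting point. For the first bound, sum Hoeffding's inequality over $u>N^{1/4}$. For the second, apply Chebyshev's inequality to the total number of remaining deviations.

After each failure, start a new trial at the next opportunity. Fix $J$. For large $N$, if there are more than $\sqrt N$ opportunities and no success, then either $J$ trials failed or one of the first $J$ trials failed slowly. This has probability at most $(1-\rho/2)^J+o(1)$. Let $J\to\infty$. ∎

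### A.2 Limit paths

Let $G_t$ be the set of firms greedy for $H$ in round $t$, and let $O_t$ be the set that play $H$. There are events $\Omega_N$ with $\Pr(\Omega_N)\to1$ such that every sequence of histories chosen from them satisfies the following.

- **(R1)** For each set $O$, the count of rounds $t<sN$ with $O_t=O$ differs by $o(N)$ from the sum of its conditional probabilities given the past and $G_t$. This holds locally uniformly in $s$.
- **(R2)** For each $i$ and $s\ge0$, firm $i$ deviates $N\int_s^\infty p_i+o(N)$ times from round $sN$ on.
- **(R3)** For each rational $\delta\in(0,1]$ and integer $s_1>s_0(\delta)$, the alternative in Lemma 1 holds for all large $N$.

To obtain $\Omega_N$, apply Azuma's inequality, Chebyshev's inequality and Lemma 1, and diagonalize over countably many conditions.

The interpolated functions $X^N_G(s)=N^{-1}\#\{t<sN:G_t=G\}$ are 1-Lipschitz. So every such sequence has a subsequence along which they converge locally uniformly. We call that subsequence *regular*, and its limit $X$ a *limit path*.

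To show that an event holds with high probability, it suffices to show that it holds infinitely often along every regular sequence. Otherwise we could extract a regular sequence of counterexamples.

Fix a regular sequence. For almost every $s$, the derivatives $\nu_s(G)=X_G'(s)$ form a probability distribution. Let $\pi_i^G$ equal $1-p_i$ for $i\in G$ and $p_i$ otherwise. Let $q_i^G$ be the average of $\pi_j^G$ over $j\ne i$. Write $A_i(s)$ and $B_i(s)=s-A_i(s)$ for the rescaled counts of $i$'s plays of $H$ and $L$. By (R1),
$$A_i'=\sum_G\nu(G)\pi_i^G,\qquad (x_iA_i)'=\sum_G\nu(G)\pi_i^Gq_i^G,\qquad (y_iB_i)'=\sum_G\nu(G)(1-\pi_i^G)q_i^G.\tag{3}$$
Since $q_i^G\ge b_i$ and $b_i$ is decreasing,
$$A_i,B_i\ge P_i,\qquad y_i(s)\ge b_i(s)>0.\tag{4}$$
In particular, the estimates converge locally uniformly on $(0,\infty)$. Also set
$$Q_i=x_iA_i+y_iB_i=\frac1{n-1}\sum_{j\ne i}A_j .$$

Call firm $i$ *active* at $s>0$ if $D_i(s):=V_{i,H}(s)-V_{i,L}(s)\ge0$. An active firm satisfies
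$$x_i\ge r+(1/\beta-r)y_i>r_0+(1-r_0)y_i\qquad\text{for every }r_0\le r.\tag{5}$$
While $i$ is inactive, $\nu$ gives no mass to sets containing $i$. Then
$$A_i'=p_i,\qquad (x_iA_i)'=p_iQ_i',\qquad (y_iB_i)'=(1-p_i)Q_i'.$$

As $s\downarrow0$, we have $x_i,y_i\to1/2$, so $D_i\to(\beta-1-\gamma)/2<0$. Until some firm first becomes active, every limit path therefore follows the *baseline*, defined by $\nu(\emptyset)=1$. On the baseline, $Q_i'=b_i$.

Put
$$\omega_i(s)=\frac{\int_s^\infty p_i}{P_i(s)}=\frac1{e^{\lambda_is}-1},\qquad w_i=\min\{V_{i,H},V_{i,L}\}.$$
By (R2) and (4), all of $i$'s deviations after round $sN$ move $x_i$ and $y_i$ by at most $\omega_i(s)+o(1)$ in total. A greedy play never raises $w_i$, since it leaves the smaller estimate untouched. (Liu, Xu and Zhao, 2026, use the same monotonicity.) Consequently:

- **(F1)** $w_i(u)\le w_i(s)+\omega_i(s)$ for $u\ge s$. In particular, $w_i(\infty)$ exists.
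- **(F2)** If $x_i(s)+\omega_i(s)<r$, then for large $N$ firm $i$ is greedy for $L$ in every round from $sN$ on.

For (F2), as long as the firm is greedy for $L$, only deviations change $V_{i,H}$. So $V_{i,H}$ stays below $\gamma\le V_{i,L}$.

We also use a consequence of integration by parts. If $\varphi\ge0$ is nonincreasing and $Q\le\tilde Q$ with $Q(0)=\tilde Q(0)=0$, then
$$\int_0^s\varphi\,dQ\le\int_0^s\varphi\,d\tilde Q.\tag{6}$$

**Lemma 2.** *On a limit path, let $M$ consist of the firms that are ever active, together with the never-active firms that have $x_i(\infty)\ge r$. If $f_{|M|}<r$ on every limit path, the firms compete with high probability.*

*Proof.* Take $N$ large along a regular sequence. By (F2), firms outside $M$ eventually play only $L$. From then on, $H$ pays at most $\beta f_{|M|}<\gamma$. A firm that played $H$ infinitely often would eventually have $V_{i,H}<\gamma\le V_{i,L}$, which is incompatible with greedy play. So eventually everyone plays $L$. Each $V_{i,L}$ then decreases strictly to $\gamma$, while $V_{i,H}$ is constant and never exceeds it. Hence $V_{i,H}\le\gamma<V_{i,L}$. ∎

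### A.3 Proof of Proposition 1

**Lemma 3.** *Let $r\ge1/4$. If firm $j$ is inactive on $(0,s)$ and $Q_j\le P_j$ on $[0,s]$, then $j$ is inactive at $s$.*

*Proof.* Rescale time so that $\lambda_j=1$, drop the subscript, and put $z=e^{-s}$. Then $A=(1-z)/2$, $B=s-A$, and
$$x-\tfrac34y=\int_0^s\varphi\,dQ,\qquad \varphi(u)=\frac{p(u)}A-\frac{3(1-p(u))}{4B}.$$
The function $\varphi$ is decreasing, so its positive part on $[0,s]$ is supported on some $[0,u_0]$. Put $v=e^{-u_0}\in[z,1]$. Applying (6) to $\varphi^+$ gives
$$x-\tfrac34y-\tfrac14\le\int_0^{u_0}\varphi p-\tfrac14=\frac{z-v^2}{4(1-z)}-\frac{3(1-v)(3-v)}{32B}.$$
We have $z-v^2\le z(1-v)$. Also $s\le2\sinh(s/2)=(1-z)/\sqrt z$, so $zB/(1-z)\le\sqrt z-z/2\le1/2$. The right side is thus at most $\frac{1-v}B(\frac18-\frac3{16})\le0$. By (5), the firm is inactive. ∎

Suppose first that the firms are identical. Then $Q_j=P_j$ on the baseline, so by Lemma 3 no firm is ever active. Moreover $x_j(\infty)=1/4<r$, and Lemma 2 applies.

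Now let $n=2$ and $\lambda_1\ge\lambda_2$. We claim that $A_1\le A_2$ until firm 2 first becomes active. Suppose $A_1(u)>A_2(u)$ at an earlier time $u$, and let $v<u$ be the last time of equality. If $v>0$, the firms have equal estimates at $v$, because $x_1A_1=x_2A_2$ always. So, whether or not $v=0$, both firms are inactive just after $v$. There $A_1'=p_1\le p_2=A_2'$, a contradiction.

Thus $Q_2=A_1\le P_2$ until firm 2 becomes active, and by Lemma 3 it never does. By (6), $x_2(\infty)\le\int_0^\infty p_2^2/P_2(\infty)=1/4<r$. Lemma 2 applies with $|M|\le1$. ∎

### A.4 Optimistic firms

Define
$$F_i(s)=(x_i(s)-r)A_i(s)+\int_s^\infty p_i(b_i-r),\qquad F_i(0)=(\theta_i-r)P_i(\infty).$$
Call firm $i$ *optimistic* on a limit path if $F_i(s)>0$ at $s=0$ and at every $s$ where $i$ is active.

**Lemma 4.** *Suppose the limit path of a regular sequence has a set $M$ of optimistic firms with $f_{|M|}>r$. Then at least one of the following holds.*

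*(i) For some $s$ and infinitely many $N$, a cartel is in place from round $sN$.*

*(ii) For some firm $i$ and some $l$ with $f_l\ge r$, we have $w_i(\infty)=\beta f_l$.*

*Proof.* Suppose both fail. By (R3), it suffices to find order $N$ $\delta$-opportunities in a fixed rescaled window after $s_0(\delta)$.

**Case 1: some $A_i$ is unbounded.** The $p_i$ are integrable, so some nonempty set $S$ has $X_S(\infty)=\infty$. Choose such a set of maximal size $l$.

Let $i\in S$. Then $A_i\to\infty$. Larger sets have finite total mass, so (3) gives $\limsup x_i\le f_l$ and $w_i(\infty)\le\beta f_l$. Firm $i$ is active at arbitrarily late times, so $w_i(\infty)\ge\gamma$, and hence $f_l\ge r$. Since (ii) fails, $w_i(\infty)<\beta f_l$.

Choose a rational $\delta$ and $s\ge s_0(\delta)$ with $w_i<\beta f_l-2\delta$ on $[s,\infty)$ for all $i\in S$. Choose an integer $s_1$ with $X_S(s_1)-X_S(s)\ge1$. For large $N$, every round of $[sN,s_1N)$ with $G_t=S$ is a $\delta$-opportunity. There are at least $N-o(N)$ such rounds.

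**Case 2: every $A_i$ is bounded.** Then $y_iB_i$ increases to some $C_i\in(0,\infty)$, so $y_i(s)\sim C_i/s$.

*Step 1: each $i\in M$ is active at arbitrarily late times.* Otherwise, let $s'$ be its last active time, or $0$ if there is none. Since $Q_i'\ge b_i$, the limit of $(x_i-r)A_i$ is at least $F_i(s')>0$. Then $V_{i,H}(\infty)>\gamma=V_{i,L}(\infty)$, a contradiction.

*Step 2: for large $s$ and all large $N$, each $i\in M$ is greedy for $H$ in some round of $[sN,2sN)$.* Otherwise $D_i(2s)\le0$ and $A_i'=p_i$ on $[s,2s]$. Let $s'$ be the last active time of $i$ in $(0,s]$. By Step 1, $s'\to\infty$ as $s\to\infty$. On $[s',2s]$ we have $A_i'=p_i$, so $x_i$ changes by at most $\omega_i(s')$. Meanwhile $y_i$ falls by at least $C_i/(3s')$. Hence
$$D_i(2s)\ge\frac{(1-\gamma)C_i}{3s'}-\omega_i(s')>0,$$
a contradiction.

*Step 3: many rounds are opportunities for all of $M$ at once.* Fix a rational $\delta<(\beta f_{|M|}-\gamma)/2$. There is $a>0$ such that, for every large integer $s$ and all large $N$, the following holds throughout $[sN,3sN)$. Every firm has played $L$ at least $sN/2$ times, and
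$$\gamma+a/s\le V_{i,L}\le\beta f_{|M|}-\delta .$$

Put $h=a/(3s^2N)$ and
$$I(t)=\Big(h+\frac2{sN}\Big)\mathbf 1\{O_t\ne\emptyset\}+\frac1{cN}\mathbf 1\{\text{some firm deviates in round }t\}.$$
Consider a round of this window in which $i$ is greedy for $L$.

- If everyone plays $L$, then $V_{i,L}$ falls by at least $h$.
- If $i$ plays $L$ and some rival plays $H$, then $V_{i,L}$ rises by at most $2/(sN)$.
- If $i$ deviates, then $V_{i,H}$ falls by at most $1/(cN)$.

In each case the gap $V_{i,L}-V_{i,H}$ increases by at most $I(t)-h$.

Define $Z(sN)=0$ and $Z(t+1)=\max\{0,Z(t)+I(t)-h\}$. Summing increments shows that $Z(t+1)>0$ for at most $h^{-1}\sum_tI(t)$ rounds of the window. By (R2),
$$\limsup_N\sum_tI(t)\le\Big(\frac a{3s^2}+\frac2s\Big)\sum_j\big(A_j(\infty)-A_j(s)\big)+\frac1c\sum_j\int_s^\infty p_j .$$
The right side is $o(1/s)$ as $s\to\infty$. So for a large fixed $s\ge s_0(\delta)$ and all large $N$, at least $sN/2$ rounds $t\in[2sN,3sN)$ have $Z(t)=0$.

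Take such a round $t$ and any $i\in M$. If $i$ is greedy for $H$ at $t$, its gap is at most $0$. Otherwise, let $u\in[sN,t)$ be the last round in which it was greedy for $H$; Step 2 provides one. Its gap at round $u+1$ is at most $1/(cN)$. Its gap at round $t$ is therefore at most
$$\frac1{cN}+\sum_{v=u+1}^{t-1}(I(v)-h)\le\frac1{cN}+Z(t)=\frac1{cN}.$$
So $t$ is a $\delta$-opportunity with $S=M$. ∎

**Lemma 5.** *Suppose firm $i$ has the largest rate and $r<1/2$. If $\theta_i>r$, then $i$ is optimistic on every limit path. Moreover, whatever the value of $\theta_i$, if the path follows the baseline up to $s$ and $i$ is active at $s$, then*
$$(1/\beta-r-1/2)\,b_i(s)\le\theta_i-r.\tag{7}$$

*Proof.* Rescale so that $\lambda_i=1$ and put $z=e^{-s}$. For a rival $j$ with rate $\mu\le1$, concavity gives $z(1-z^\mu)\le\mu z^\mu(1-z)$. Therefore
$$\int_s^\infty p_i\Big(\frac1{2(1+\mu)}-p_j\Big)=\frac{z(1-z^\mu)}{4(1+\mu)}\le\frac{z^\mu(1-z)}8=\frac12p_j(s)P_i(s).$$
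Averaging over $j$ gives $\int_s^\infty p_i(\theta_i-b_i)\le\frac12b_i(s)P_i(s)$. If $i$ is active at $s$, then (4) and (5) yield
$$F_i(s)\ge(1/\beta-r-1/2)\,b_i(s)P_i(s)+(\theta_i-r)\int_s^\infty p_i .$$
This proves the first claim. On the baseline $F_i(s)=F_i(0)$, which gives (7). ∎

### A.5 Proofs of Propositions 2 and 4

*Proposition 2.* Both firms are optimistic by Lemma 5. The function $(1-x_i)A_i$ is positive and nondecreasing, and $A_i(s)\le s$. So $x_i(s)\le1-c'/s$ for some $c'>0$ and all $s\ge1$. By (F1), for large $s$,
$$w_i(\infty)\le\beta-\beta c'/s+\omega_i(s)<\beta .$$
Since $f_1=0$ and $f_2=1$, this excludes Lemma 4(ii). Hence (i) holds along every regular sequence. ∎

*Proposition 4.* Since $r<\theta<1/2$, the $m$ fastest firms are optimistic by Lemma 5, so Lemma 4 applies.

Under (i), the same cartel $S$ occurs for infinitely many $N$. From round $sN$ on, its members earn at least $\beta f_{|S|}\ge\beta f_k$ in every round without a deviation. The claim follows from (R2).

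Under (ii), the integer condition gives $l\ge k$. Firm $i$'s average profit is a convex combination of its two estimates. It is therefore at least $w_i$, which tends to $\beta f_l\ge\beta f_k$. ∎

### A.6 Proof of Proposition 3

Since $r<\tau_n$ and $k$ is minimal, $1/4<r<1/2-f_k/4$. In particular $k<n$. By (1), some $\mu^\circ\in(0,1)$ has $\theta(\mu^\circ)=r$. Let $\lambda^\circ$ give rate $1$ to the first $k$ firms and rate $\mu^\circ$ to the rest. At $\lambda^\circ$, the fast firms have $\theta_i=r$ and the slow firms have $\theta_j<1/4$.

At $\lambda^\circ$, no firm is ever active. A fast firm cannot be the first, by (7). A slow firm cannot be the first, by Lemma 3, because $b_j\le p_j$.

Choose $\zeta>0$ so that $1/4+2\zeta<r$ and $[r,r+2\zeta]$ contains no $f_l$. We can then choose $s_*\ge1$ and an open neighborhood $U$ of $\lambda^\circ$ such that, for every $\lambda\in U$ and every firm $i$:

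1. on the baseline, $i$ is inactive on $(0,s_*]$;
2. on the baseline, $x_i(s_*)<\theta_i(\lambda^\circ)+\zeta$, and also $\omega_i(s_*)<\beta\zeta$;
3. $(1-r)b_i(1)P_i(1)^2/s>\int_s^\infty p_i$ for all $s\ge s_*$.

To see this, first take $s_*$ large enough that condition 2 holds at $\lambda^\circ$ and condition 3 holds on a compact neighborhood of it. Then shrink the neighborhood. Conditions 1 and 2 persist because the baseline estimates are jointly continuous in $(s,\lambda)$, including at $s=0$.

Let $U'=\{\lambda\in U:\theta_i(\lambda)>r\text{ for all }i\le k\}$. This set is open. It is nonempty because we may lower $\mu^\circ$ slightly. Fix $\lambda\in U'$. Every limit path follows the baseline up to $s_*$.

Suppose a firm $i\le k$ is active at $s$, so that $s>s_*$. Since $y_iB_i$ is nondecreasing, (4) gives $y_i(s)\ge b_i(1)P_i(1)/s$. By (5) and condition 3,
$$(x_i-r)A_i\ge(1-r)y_iA_i>\int_s^\infty p_i .$$
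Hence $F_i(s)>0$, and firms $1,\dots,k$ are optimistic.

By (F1) and condition 2, every firm has $w_i(\infty)<\beta(r+2\zeta)$. This excludes Lemma 4(ii), so a cartel forms for infinitely many $N$. By (F2) and condition 2, firms $j>k$ are eventually greedy for $L$ when $N$ is large. A cartel has at least $k$ members, so it is exactly $\{1,\dots,k\}$. ∎

### A.7 Proof of Proposition 5

Proposition 1 covers $n=2$, so let $n\ge3$. Fix a limit path. By (5), an active firm satisfies
$$x_i>\tfrac25+\tfrac35y_i.\tag{8}$$
Define
$$\hat b_j=\max\{b_j,\tfrac3{10}\}\le\tfrac12,\qquad \hat Q_j(u)=\int_0^u\hat b_j,\qquad \Theta_j=\frac{\int_0^\infty p_j\hat b_j}{P_j(\infty)}.$$

**Step 1: averaging.** *For every nonempty set $S$, with $f=\min\{f_{|S|},2/5\}$,*
$$\min_{j\in S}\Theta_j\le\frac12-\frac f4.\tag{9}$$

This is trivial when $|S|=1$. Otherwise, let $\bar p_j$ be the average of $p_l$ over $l\in S\setminus\{j\}$. Every $p_l$ is at most $1/2$, and $3/10\le(1-f)/2$. Therefore $\hat b_j\le f\bar p_j+(1-f)/2$. The ratio
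$$\frac{\int_0^\infty p_jp_l}{P_j(\infty)}=\frac{\lambda_j}{2(\lambda_j+\lambda_l)}$$
averages to $1/4$ over ordered pairs of distinct members of $S$. Averaging over $j\in S$ proves (9).

**Step 2: first activation.** *Suppose $j$ first becomes active at $s$, and $Q_j\le\hat Q_j$ on $[0,s]$. Then, at time $s$,*
$$(x_j-\tfrac25)A_j\le\tfrac1{10}A_j,\qquad (x_j-\tfrac25)A_j\le\tfrac19y_jB_j,\tag{10}$$
*and*
$$\Theta_j>\tfrac25+\tfrac14y_j(s).\tag{11}$$

Rescale so that $\lambda_j=1$, drop the subscript, and put $z=e^{-s}$. Then $A=(1-z)/2$. Since $Q(u)\le u/2$, (6) gives $x\le1/2$. This is the first part of (10), and with (8) it gives $y<1/6$.

Since $p\le1-p$, we have $xA\le yB$. By (8), $A/B\le y/x<1/3$. Thus $(1-z)/s<1/2$. The function $(1-e^{-s})/s$ is decreasing and exceeds $1/2$ at $s=\log3$, so $z<1/3$. Using (6) again,
$$xA-\tfrac19yB=\int_0^s\frac{5e^{-u}-1}9\,dQ(u)\le\frac1{18}\int_0^{\log5}(5e^{-u}-1)\,du=\frac{4-\log5}{18}<\frac2{15}<\frac25A .$$
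This is the second part of (10).

Combining it with (8) gives $A/B<5/27$, that is, $A<5s/32$. Hence $(1-e^{-s})/s<5/16$, which forces $s>3$. Therefore
$$xz\le\frac{yzB}A\le\frac{2s}{e^s-1}\,y<\frac y3 .$$
By (6), $\Theta\ge xA/P(\infty)=x(1-z)$. So $\Theta>\frac25+(\frac35-\frac13)y$, which implies (11).

**Step 3: no cascade.** *We have $Q_j\le\hat Q_j$ for every firm $j$ at all times.*

Label the firms by their first activation times $\sigma_1\le\dots\le\sigma_n$. Put $\sigma_i=\infty$ if $i$ is never active, and $\sigma_{n+1}=\infty$. The claim holds up to $\sigma_1$, since $Q_j'=b_j$ there. Suppose it holds up to $\sigma_m<\infty$. Then Step 2 applies to firms $1,\dots,m$.

Fix $l\le m$ and apply (9) to $\{1,\dots,l\}$. By (11), some $j\le l$ has $\min\{f_l,2/5\}+y_j(\sigma_j)<2/5$. By (4),
$$f_l+b_j(\sigma_j)<\tfrac25 .$$
For $u\in(\sigma_l,\sigma_{l+1})$, only subsets $G$ of $\{1,\dots,l\}$ have mass. For such $G$ and every $i\le l$,
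$$q_i^G(u)\le f_l+\frac1{n-1}\sum_{j'>l}p_{j'}(u)\le f_l+b_j(\sigma_j)<\tfrac25 .$$
By (3), for each $i\le m$ the function $(x_i-\frac25)A_i$ is nonincreasing from $\sigma_i$ to $\sigma_{m+1}$. The functions $A_i$ and $y_iB_i$ are nondecreasing. So both inequalities in (10) persist up to $\sigma_{m+1}$.

Suppose a firm $i\le m$ is active at a time $u\le\sigma_{m+1}$. Then (8) and (10) give $x_i\le1/2$, $y_i<1/6$ and $A_i<5u/32$. Hence $Q_i(u)\le u/6+A_i/3$. Since $n\ge3$, every firm $j$ has
$$Q_j(u)\le Q_i(u)+\frac{A_i(u)}2\le\Big(\frac16+\frac56\cdot\frac5{32}\Big)u=\frac{57}{192}u<\frac3{10}u\le\hat Q_j(u).$$

Now take any $u\in[\sigma_m,\sigma_{m+1})$. Let $u'\le u$ be the last time at which some firm is active. The claim holds at $u'$, and $Q_j'=b_j\le\hat b_j$ on $(u',u)$. So it holds at $u$, and by continuity up to $\sigma_{m+1}$. This completes the induction.

**Step 4: conclusion.** Every firm that is ever active has $\Theta_j>2/5$, by (11). Every other firm has $x_j(\infty)\le\Theta_j$, by Step 3 and (6). So all members of the set $M$ in Lemma 2 have $\Theta_j>2/5$. By (9), $f_{|M|}<2/5<r$, and Lemma 2 applies. ∎

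## Appendix B: The Three-Firm Example

Here $r=3/10$, $\theta_1=\theta_2=5/16$ and $\theta_3=1/8$. Firms 1 and 2 are optimistic by Lemma 5, and $f_2=1/2>r$.

Let $\sigma$ be the first time at which some firm is active. It is finite, because on the baseline $x_1\to5/16>r$ and $y_1\to0$. By Lemma 3, firm 3 is not active at $\sigma$, so a fast firm is. Inequality (7) reads $0.45\,b_1(\sigma)\le1/80$. Since $b_1(\sigma)\ge e^{-\sigma}/4$, we get $e^{-\sigma}\le1/9$. Thus $\omega_3(\sigma)\le1/8$ and $\omega_1(\sigma)=\omega_2(\sigma)\le1/728$.

On the baseline, $x_i(\sigma)\le\theta_i(1+\omega_i(\sigma))$. Hence
$$x_3(\sigma)+\omega_3(\sigma)\le\tfrac{17}{64}<r,\qquad x_i(\sigma)+\omega_i(\sigma)<0.32\quad(i=1,2).$$
By (F1), every $w_i(\infty)$ is below $\beta f_2=0.4$, which excludes Lemma 4(ii). By (F2), firm 3 eventually plays only $L$. So, with high probability, $\{1,2\}$ is a cartel. ∎
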